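# Budgeting Blind: Online Optimization with Sliding-Window Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-benchmark of Liakopoulos et al. (2019) is the best fixed action that balances its budget on every sliding window of $K$ rounds. Algorithms that compete with it monitor their spending round by round. We ask whether it matters that the window slides, and show that sliding makes this monitoring unnecessary. Our agent never observes a cost. It only receives audits, possibly late, which say what fixed actions would have balanced a past window. For any number of adversarial budgets in dimension $d$, and without a Slater condition, *blind online laddered descent* (BOLD) has regret $O(\sqrt T)$ and overspends by $\tilde O(\min\{K\sqrt d,\sqrt{KT}\})$ on every interval. Both bounds are optimal up to logarithms. If the windows are instead disjoint blocks of length $K$, then regret plus overspending is $\Omega(\sqrt{KT})$, already for $d=1$. We also determine the minimax rate, up to logarithms, for intermediate strides and longer delays.

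## 1. Introduction

An advertiser chooses a vector of bids $x_t$ over $d$ websites in each of $T$ rounds. Round $t$ brings a convex loss $f_t(x_t)$ and changes the advertiser's deficit by $g_t(x_t)$, the money spent minus the per-round allowance. The aim is to

$$\text{minimize }\ \sum_{t=1}^T f_t(x_t)\qquad\text{subject to }\ \sum_{t=1}^T g_t(x_t)\le 0 .$$

Against an adversary, no algorithm can match the best fixed action that meets this constraint (Mannor et al., 2009). Liakopoulos et al. (2019) therefore introduced the *$K$-benchmark*, which must meet the constraint on every window of $K$ consecutive rounds. Their algorithm COLD competes with it whenever $K=o(T)$.

COLD feeds each round's cost into a virtual queue. Yet the definition of the benchmark needs much less than the individual costs: it only needs to know which actions pass each window. Individual costs may also be unavailable, for instance when clicks are billed after a fraud review. The definition has a second feature that the analysis does not need. Its windows *slide* (any 30 consecutive days), although the drift argument would work equally well for *calendar* windows (each month).

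We show that these two observations are connected. Sliding windows allow the agent to give up observing its costs at little price, and calendar windows do not.

| Paper | Budget feedback | Benchmark | Regret | Residual |
|---|---|---|---|---|
| Sinha & Vaze (2024) | every round | $K=1$ | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Liakopoulos et al. (2019) | every round | sliding | $O(\sqrt T+KT/V)$ | $O(\sqrt{VT})$ |
| Braverman et al. (2025)$^{(a)}$ | every round | sliding | $\tilde O(\sqrt{KT})$ | $0$ |
| Braverman et al. (2026)$^{(a)}$ | every round | $M$ paced experts | $O((\sqrt T+K)\sqrt{\log M})$ | $0$ |
| This paper$^{(b)}$ | audits only | sliding | $O(\sqrt T)$ | $\tilde\Theta(\min\{K\sqrt d,\sqrt{KT}\})$ |
| This paper$^{(b)}$ | audits only | calendar | $O(\sqrt T)$ | $\tilde\Theta(\sqrt{KT})$ |

*Table 1.* Guarantees under adversarial budgets. The residual is the amount overspent, and $V\in(K,T)$ is a parameter. (a) Assumes a free null action and a bounded reward-to-cost ratio; the 2025 bound is for a fixed number of bandit arms. (b) Any number of budgets, with audits delayed by $O(K)$ rounds. The calendar lower bound is for $K$ above a constant.

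### 1.1. Related work

For $K=1$, Neely & Yu (2017) obtained $O(\sqrt T)$ regret and residual under a Slater condition. Sinha & Vaze (2024) removed that condition at a logarithmic cost, and Vaze & Sinha (2025) exploited the nested feasible sets by projecting on them. For $K=1$, moving among feasible actions cannot overspend. The difficulty studied here begins at $K=2$.

For longer windows, the closest results are those of Liakopoulos et al. (2019) and Braverman et al. (2025, 2026). The last paper obtains an *additive* dependence on $K$, against experts whose cumulative spending stays within $K$ of a schedule. It observes the full cost vector after each round, and its benchmark does not distinguish sliding from calendar windows. Section 5 shows that no guarantee covering calendar windows can remain additive when costs are revealed only at the end of each block.

Delayed constraints were studied by Wang et al. (2021) and Liu et al. (2022). There the individual constraint functions are eventually revealed. We know of no earlier work on audit feedback for window budgets, or of an earlier separation between the two kinds of window.

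Several of our tools are borrowed. Barrier regularization is due to Abernethy et al. (2008), and the entropic barrier to Bubeck & Eldan (2015). Progress by cuts near a centroid follows Bertsimas & Vempala (2004). Our doubling of the regularization plays the role of the exponential potential of Sinha & Vaze (2024). The halfway step of our dimension-free rule is the one in Lookahead (Zhang et al., 2019), and ladders are the overlapping portfolios of Jegadeesh & Titman (1993). The design of the seasonal correction was guided by the correspondence between martingale inequalities and regret bounds (Foster et al., 2018).

### 1.2. Our contributions

Let a window of length $K$ start every $h$ rounds, and let its audit arrive $\tau$ rounds after it ends. Thus $h=1$ gives sliding windows and $h=K$ gives calendar windows. We answer two questions: (*i*) how well can an agent do from audits alone, and (*ii*) how does the answer depend on $h$?

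Write $\bar K=K+\tau$. BOLD achieves

$$\underbrace{O(\sqrt T)}_{\text{regret}}\qquad\text{and}\qquad\underbrace{\tilde O\Big(\sqrt{(h-1)T}+\min\big\{\bar K\sqrt d,\sqrt{\bar KT}\big\}\Big)}_{\text{residual}},$$

and we give a lower bound for each term. In fixed dimension, the factor multiplying $\sqrt T$ is therefore set by the stride of the windows and not by their length. For example, take $K=\sqrt T$ and $\tau=0$. COLD, which sees every cost, guarantees $O(T^{5/6})$ for the larger of regret and residual. BOLD guarantees $\tilde O(\sqrt T)$. With calendar audits the best possible order is $T^{3/4}$.

## 2. OCO with audited budgets

In the advertising example, an audit reports which constant bid vectors would have stayed within budget over a past window. It does not report what the advertiser spent, or when the clicks occurred.

### 2.1. Problem formulation and assumptions

There are $T\ge3$ rounds and $m$ budgets, with constraint functions $g_t^1,\dots,g_t^m$. The integers $K$, $h$ and $\tau\ge0$ are known, $h$ divides $K$, and $\bar K\le T$. Put $k=K/h$ and

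$$I_n=\{nh+1,\dots,nh+K\},\qquad n\in\mathbb Z.$$

**Definition 1** (Audit). *For $0\le n\le (T-K)/h$, the audit of window $I_n$ is*
$$\mathcal A_n=\Big\{x\in\mathcal X:\ \sum_{t\in I_n}g^i_t(x)\le0\ \text{ for all } i\Big\}.$$

After playing $x_t\in\mathcal X$, the agent sees a subgradient $\ell_t$ of $f_t$ at $x_t$. At the end of round $nh+\bar K$ it also receives the set $\mathcal A_n$. It observes nothing else. Audits can be computed from the functions $g^i_t$, so our upper bounds also hold under full information. We write $|\cdot|$ for the Euclidean norm and assume:

- **(A1)** $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter at most $1$.
- **(A2)** All $f_t$ and $g_t^i$ are convex, $|\ell_t|\le1$, and each $g_t^i$ is $1$-Lipschitz with $|g_t^i|\le1$.
- **(A3)** $\mathcal X_{K,h}=\bigcap_n\mathcal A_n$ is non-empty.

Other constants are handled by rescaling. For $h=1$, these are the assumptions of Liakopoulos et al. (2019).

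### 2.2. Performance metric

#### 2.2.1. Feasibility

We use the terminal residual and the larger residual over all intervals $I\subseteq\{1,\dots,T\}$:
$$Ctr(T)=\max_i\sum_{t=1}^Tg_t^i(x_t),\qquad Ctr^*(T)=\max_{i,I}\sum_{t\in I}g^i_t(x_t).$$
Our upper bounds hold for $Ctr^*$, and our lower bounds for $Ctr$.

#### 2.2.2. Regret over the $K$-benchmark

Let $x_*$ minimize $\sum_tf_t$ over $\mathcal X_{K,h}$. The regret is
$$R_K(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_*)\big).$$
It is tempting to run gradient descent on the actions that have passed all audits so far. This fails even if every action passes.

**Example 1** (Resonance). Let $\mathcal X=[0,1]$, with $4\mid K$ and $K\mid T$. In each period of $K$ rounds, let $f_t(x)=-x$ in the first half and $f_t(x)=x$ in the second. Let $g_t(x)=x$ in the middle half and $g_t(x)=-x$ otherwise. Every window sums to zero, so every audit equals $\mathcal X$.

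Gradient descent from $0$ with step $\gamma\le2/K$ traces a triangular wave that peaks when costs are high. It overspends by $\gamma K^2/8$ per period. For $K=\sqrt T$ and $\gamma=1/\sqrt T$, the residual is $T/8$. Smaller steps trade the residual $\gamma KT/8$ against a worst-case regret of order $1/\gamma$, which gives only $\sqrt{KT}$.

## 3. The algorithm

An agent that cannot see costs must avoid resonating with *any* periodic cost pattern. It can detect the danger, because resonance requires its own movement to be periodic. Periodic movement is in turn a response to periodic losses, which can be predicted at a profit. BOLD collects this profit and spends it on a smaller step size.

Time is divided into *epochs*, during which the agent stays within distance $\sigma\le1$ of an *anchor* $z$. Epochs are grouped into *stages*.

**Blind Online Laddered Descent (BOLD).** Choose $\beta_0\in[\sqrt T,T]$ and one of the two epoch rules below. Set $\beta=\beta_0$ and $Q=0$. Repeat:

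1. Run one epoch from the anchor $z$, obtaining a point $z'$. Round $T$ always ends an epoch.
2. Set $Q\leftarrow Q+\sigma+|z'-z|$ and $z\leftarrow z'$.
3. If $Q\ge10^4/\sigma$, start a new stage with $\beta\leftarrow2\beta$ and $Q\leftarrow0$.

We write $S=\log_2(2T/\beta_0)$, which will bound the number of stages.

**The seasonal rule** is the main rule, and is used when $\bar Kd\log T\le T$. Working in the affine hull of $\mathcal X$ and translating, we may assume that $\mathcal X$ has an interior and contains $0$. Set
$$N=d\log T,\qquad\sigma=N^{-1/2},\qquad\rho=1/24,\qquad\eta=\rho N/\beta .$$
For a convex body $\mathcal C$, define the entropic barrier $B_{\mathcal C}$ and the regularizer $\psi_{\mathcal C}$ by
$$\Lambda_{\mathcal C}(\vartheta)=\log\int_{\mathcal C}e^{\langle\vartheta,y\rangle}dy,\qquad B_{\mathcal C}(x)=\sup_\vartheta\{\langle\vartheta,x\rangle-\Lambda_{\mathcal C}(\vartheta)\},\qquad\psi_{\mathcal C}(x)=B_{\mathcal C}(x)+\tfrac N2|x|^2 .$$
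The rule maintains a body $\mathcal C$, initially $\mathcal X$, and the sum $L$ of the $\ell_t$ over the finished epochs of the current stage. The anchor is
$$z=\operatorname*{argmin}_x\{\eta\langle L,x\rangle+\psi_{\mathcal C}(x)\}.\tag{1}$$
When a stage begins, $\mathcal C$ is kept and $z$ is recomputed with $L=0$. For each epoch let
$$H=\nabla^2\psi_{\mathcal C}(z),\qquad\mathcal E=\{z+H^{-1/2}v:|v|\le1/4\}.$$

Round $t$ has *slot* $n(t)=\lfloor(t-1)/h\rfloor$ and *season* $s(t)=n(t)\bmod k$. Let $J=\lceil\log_2k\rceil$. At each level $j=0,\dots,J$ there are $\lceil k/2^j\rceil$ vectors called *accounts*. Round $t$ is attached to account number $\lfloor s(t)/2^j\rfloor$ of level $j$, so level $J$ has a single account. The accounts of level $j$ are kept in the centered ball of radius
$$r_j=\frac{\rho\,2^j}{6kJ}\quad(j<J),\qquad r_J=\frac\rho\sigma\sqrt{\frac{h-1}T}.$$
All these radii are at most $\rho$. An epoch starts with all accounts, the vectors $\theta$ and $v$, and the scalar $W$ equal to zero. In round $t$:

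1. Let $b_t$ be the mean of the $J+1$ accounts attached to round $t+1$. Play
$$x_t=z+H^{-1/2}v_t,\qquad v_t=-4\theta_{t-1}+b_t/6.\tag{2}$$
2. Add the move $\delta_t=v_t-v_{t-1}$ to each account attached to round $t$, and project that account on its ball. Call the projection distance at level $j$ the *write-off* $w_t^j$. Increase $W$ by $\frac1{J+1}\sum_jr_jw_t^j$.
3. Set $\theta_t=\theta_{t-1}+\xi_t$, where $\xi_t=\eta H^{-1/2}\ell_t$.
4. If an audit $\mathcal A$ arrives, let $\mathcal A^+=\{x:\operatorname{dist}(x,\mathcal A)\le1/T\}$. If $\mathcal E\not\subseteq\mathcal A^+$, make the *cut* $\mathcal C\leftarrow\mathcal C\cap\mathcal A^+$.
5. End the epoch if there was a cut, or $|\theta_t|\ge\rho$, or $W\ge1$.

The epoch returns the minimizer $z'$ of (1) for the updated $L$ and $\mathcal C$.

**The plain rule** is dimension-free. Set $\sigma=\min\{1,\sqrt{\bar KS/T}\}$ and take any initial anchor in $\mathcal X$. An epoch runs projected gradient descent on $\mathcal X$ from $z$, with step $1/\beta$. It ends when the updated iterate $\tilde x$ has $|\tilde x-z|>\sigma$, or when an audit $\mathcal A$ arrives with $\operatorname{dist}(z,\mathcal A)>\sigma$. Let $\bar z=(z+\tilde x)/2$. If an audit arrived in the last round, $z'$ is the projection of $\bar z$ on it. Otherwise $z'=\bar z$.

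### 3.1. The ladder framework

To certify a trajectory without seeing costs, imagine splitting the investment into $k$ equal parts. At the start of window $I_n$, one part is committed to an action $y_n$ and held until that window ends. We call $(y_n)\subset\mathcal X$ a *ladder*. Its position in round $t$ is
$$\bar y_t=\frac1k\sum_{n:\,t\in I_n}y_n=\frac1k\sum_{n=n(t)-k+1}^{n(t)}y_n .$$

**Lemma 1** (Ladders do not overspend). *For every ladder,*
$$Ctr^*(T)\le2K+\sum_{t=1}^T|x_t-\bar y_t|+h\sum_{0\le n\le(T-K)/h}\operatorname{dist}(y_n,\mathcal A_n).$$

*Proof.* Fix a budget and an interval $I$. By (A2),
$$g_t(x_t)\le|x_t-\bar y_t|+\frac1k\sum_{n:\,t\in I_n}g_t(y_n).$$
Sum over $t\in I$. A window $I_n\subseteq I$ contributes $\frac1k\sum_{t\in I_n}g_t(y_n)\le\frac Kk\operatorname{dist}(y_n,\mathcal A_n)$. The other windows involve only the first and last $K$ rounds of $I$, and contribute at most $1$ per round in total. ∎

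With calendar windows, a ladder is constant on each block. With sliding windows, it is a moving average of arbitrary points of $\mathcal X$, and these points can oscillate widely to reproduce fine detail of the trajectory. BOLD never computes a ladder. It only ensures that a nearby one exists.

## 4. Performance analysis

All hidden constants are universal. In particular, they do not depend on the number of budgets.

**Proposition 1** (BOLD performance). *Under (A1)–(A3), either rule guarantees $R_K(T)\le49\beta_0$. The plain rule guarantees*
$$Ctr^*(T)=O\big(\sqrt{\bar KTS}\big).\tag{3}$$
*If $\bar Kd\log T\le T$, the seasonal rule guarantees*
$$Ctr^*(T)=O\Big(S\big(K(J+1)^2+\tau\big)\sqrt{d\log T}+S(J+1)\sqrt{(h-1)T}\Big).\tag{4}$$

**Theorem 1** (Achievable rates). *Take $\beta_0=\sqrt T$. Use the seasonal rule if $\bar Kd\log T\le T$, and the plain rule otherwise. Then*
$$R_K(T)\le49\sqrt T,\qquad Ctr^*(T)=O\Big(\Big[\sqrt{(h-1)T}+\min\{\bar K\sqrt d,\sqrt{\bar KT}\}\Big]\log^{7/2}T\Big).$$

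The plain rule also improves the tradeoff of COLD in every dimension. For $\tau=0$ and $V\in(K,T)$, take $\beta_0=\max\{\sqrt T,KT/V\}$. The regret bound is that of COLD, while the residual bound falls from $O(\sqrt{VT})$ to $O(\sqrt{KT\log(2V/K)})$. In particular, audits suffice for sublinear regret and residual whenever $K=o(T)$.

### 4.1. Outline of the proofs

The proofs are in Section 7 and have four steps.

1. The term $b_t$ in (2) turns write-offs into negative regret (Lemma 2).
2. Each way of ending an epoch earns a fixed profit. The profit of a stage pays for the next stage, so there are few stages and few epochs (Lemmas 3 and 4).
3. Within an epoch, a ladder reproduces all movement that was not written off (Lemma 5).
4. We join the ladders of successive epochs and apply Lemma 1.

## 5. Lower bounds

**Theorem 2.** *In each case below there is a distribution over instances satisfying (A1)–(A3) on which every algorithm, possibly randomized, obeys the stated bound.*

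*(a) For $d\ge2$, $T\ge3\bar K$, two budgets and zero losses,*
$$\mathbb E[Ctr(T)]=\Omega\big(\min\{\bar K\sqrt d,\sqrt{\bar KT}\}\big).$$

*(b) For $K\ge3$ and one budget,*
$$\mathbb E[R_K(T)+Ctr(T)]=\Omega\big(\min\{K\sqrt d,\sqrt{KT}\}\big).$$

*(c) For $h\ge2$, $d=1$ and one budget,*
$$\mathbb E[R_K(T)+Ctr(T)]=\Omega(\sqrt{hT}),$$
*even if the functions $g_t$ of each slot are revealed when that slot ends.*

Combine this with Theorem 1 and the classical $\Omega(\sqrt T)$ regret bound. For $d,m\ge2$ and $T\ge3\bar K$, the least bound that can be guaranteed on both regret and residual is
$$\tilde\Theta\Big(\sqrt{hT}+\min\{\bar K\sqrt d,\sqrt{\bar KT}\}\Big).\tag{5}$$
By (b), the same holds for one budget and every $d$ when $\tau=O(K)$. By (a), for sliding windows and $d,m\ge2$, the residual of BOLD is optimal up to logarithms even among algorithms that ignore regret.

**Remark.** Parts (b) and (c) also hold when all constraints are known in advance, provided that there are exponentially many budgets. Announce every constraint sequence in the support of the distribution as a separate budget. This reveals nothing about the draw, and every audit remains $\mathcal X$. Hence (5) with $\tau=0$ is also the full-information rate when the number of budgets is unrestricted.

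## 6. Conclusion

In fixed dimension, sliding windows let an agent that never sees a cost attain optimal regret while overspending by about one window's allowance, up to logarithms. With calendar windows, the same agent must pay $\sqrt{KT}$. We have not optimized the logarithmic factors or the constants. We have also not addressed computation: the seasonal rule solves (1) only $O(d\log^2T)$ times, but it tests whether each audit contains an ellipsoid.

## 7. Appendix with proofs

### 7.1. Proof of Proposition 1

We use three published facts. Write $\|x\|_H=|H^{1/2}x|$ and $\omega(\mu)=\mu-\log(1+\mu)$.

**(F1)** $B_{\mathcal C}$ is a self-concordant barrier on the interior of $\mathcal C$. If $\vartheta=\nabla B_{\mathcal C}(z)$, the distribution on $\mathcal C$ with density proportional to $e^{\langle\vartheta,y\rangle}$ has mean $z$ and covariance $\nabla^2B_{\mathcal C}(z)^{-1}$ (Bubeck & Eldan, 2015; Chewi, 2021).

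**(F2)** Adding a convex quadratic preserves self-concordance. If $\psi$ is self-concordant and $H=\nabla^2\psi(z)$, then its domain contains $\{y:\|y-z\|_H<1\}$, and
$$\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle\ge\omega(\|y-z\|_H)$$
(Nesterov, 2004, Theorems 4.1.5 and 4.1.7).

**(F3)** A real log-concave random variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and $\mathbb P(Y\ge0)\ge1/e$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5).

We first check that the seasonal rule is well defined. The body $\mathcal U=(1-1/T)x_*+\mathcal X/T$ lies in $\mathcal X$ and within $1/T$ of $x_*$. No cut removes any of it, so $\mathcal C$ is always a convex body.

Since $H\succeq\sigma^{-2}\mathrm{Id}$, the ellipsoid $\mathcal E$ lies within $\sigma$ of $z$. By (F2) it lies in $\mathcal X$. Since $N\le T\le\beta^2$, we have $|\xi_t|\le\rho\sqrt N/\beta\le\rho$. The stopping rule then gives, throughout an epoch,
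$$|v_t|\le5\rho,\qquad|\theta_t|\le2\rho,\qquad W\le2.\tag{6}$$
The last bound uses $w_t^j\le|\delta_t|\le10\rho$. In particular, $x_t\in\mathcal E$.

#### 7.1.1. Proof of the regret bound

**Lemma 2** (Write-offs earn a profit). *Let $\theta$ and $W$ be the final values in a seasonal epoch $E$. Then*
$$\sum_{t\in E}\langle\xi_t,v_t\rangle\le-2|\theta|^2-\frac W{24}+4\sum_{t\in E}|\xi_t|^2 .$$

*Proof.* Let $E=\{t_0,\dots,t_1\}$, and note that $v_{t_0}=\delta_{t_0}=0$. For this proof only, put $v_{t_1+1}=-4\theta$ and process the move $\delta_{t_1+1}$ as in step 2. This can only increase $W$. Sums run over $t\in E$, and $\Gamma=\sum|\delta_{t+1}|^2$.

Suppose that step 2 changes a level-$j$ account from $a$ to $a'$, with move $\delta$ and write-off $w$. Then $|a+\delta|^2-|a'|^2\ge2r_jw$, that is,
$$r_jw\le\langle a,\delta\rangle+\tfrac12|\delta|^2+\tfrac12(|a|^2-|a'|^2).$$
For each account, the last term telescopes to a non-positive number.

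When $\delta_{t+1}$ is processed, the account differs by at most $|\delta_t|$ from the value used in $b_t$, because projection is non-expansive. Also $\sum|\delta_t||\delta_{t+1}|\le\Gamma$. Summing over rounds and averaging over levels gives
$$W\le\sum\langle b_t,\delta_{t+1}\rangle+\tfrac32\Gamma.\tag{7}$$

Now sum by parts and substitute $-4\theta_{t-1}=v_t-b_t/6$:
$$\begin{aligned}4\sum\langle\xi_t,v_{t+1}\rangle&=4\langle\theta,v_{t_1+1}\rangle-4\sum\langle\theta_{t-1},\delta_{t+1}\rangle\\&=-16|\theta|^2+\sum\langle v_t,\delta_{t+1}\rangle-\tfrac16\sum\langle b_t,\delta_{t+1}\rangle\\&\le-8|\theta|^2-\tfrac14\Gamma-\tfrac16W .\end{aligned}$$
The last line uses (7) and the identity $\sum\langle v_t,\delta_{t+1}\rangle=\frac12|v_{t_1+1}|^2-\frac12\Gamma$. Finally,
$$4\langle\xi_t,v_t-v_{t+1}\rangle\le16|\xi_t|^2+\tfrac14|\delta_{t+1}|^2 .$$
Add these inequalities and divide by $4$. ∎

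Call an epoch *regular* if one of its stopping conditions holds in its last round. Only the final epoch can fail to be regular. Write $\Delta_E=|z'-z|$.

**Lemma 3** (Stage inequality). *For either rule there is a point $u\in\mathcal X$ with $|u-x_*|\le1/T$ such that every stage satisfies*
$$\sum_{t\in\text{stage}}\langle\ell_t,x_t-u\rangle\le48\beta-\frac{\beta\sigma}{96}\sum_{E\text{ regular in the stage}}(\sigma+\Delta_E).$$

*Proof for the seasonal rule.* Consider one epoch. Let $\Phi$ be the minimum value in (1) at its start, and use primes for quantities at its end, before any change of stage. Since $\nabla\psi_{\mathcal C}(z)=-\eta L$,
$$\Phi'-\Phi=\eta\langle L'-L,z'\rangle+D,\qquad D=\psi_{\mathcal C'}(z')-\psi_{\mathcal C}(z)-\langle\nabla\psi_{\mathcal C}(z),z'-z\rangle .$$
Let $\mu=\|z'-z\|_H$, so that $\mu\ge\Delta_E/\sigma$. As $\mathcal C'\subseteq\mathcal C$ implies $\psi_{\mathcal C'}\ge\psi_{\mathcal C}$, (F2) gives $D\ge\omega(\mu)$.

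Since $\theta=\eta H^{-1/2}(L'-L)$, equation (2) yields
$$\eta\sum_{t\in E}\langle\ell_t,x_t\rangle-(\Phi'-\Phi)\le|\theta|\mu-D+\sum_{t\in E}\langle\xi_t,v_t\rangle .$$
For $0\le r\le1/3$ we have $r\mu-\omega(\mu)\le-r-\log(1-r)\le\frac34r^2$. Taking $r=2|\theta|$, which (6) allows, gives $|\theta|\mu\le\frac12D+\frac32|\theta|^2$. By Lemma 2,
$$\eta\sum_{t\in E}\langle\ell_t,x_t\rangle\le\Phi'-\Phi+4\sum_{t\in E}|\xi_t|^2-Z,\qquad Z=\frac D2+\frac{|\theta|^2}2+\frac W{24}\ge0.\tag{8}$$

We claim that a cut forces $D\ge1/10$. Let $\vartheta=\nabla B_{\mathcal C}(z)$, and let $\pi$ be the distribution in (F1), with covariance $\Sigma$. We have
$$B_{\mathcal C}(z)=\langle\vartheta,z\rangle-\Lambda_{\mathcal C}(\vartheta),\qquad B_{\mathcal C'}(z')\ge\langle\vartheta,z'\rangle-\Lambda_{\mathcal C'}(\vartheta).$$
The quadratic part of $D$ is non-negative, so $D\ge-\log\pi(\mathcal C')$.

After a cut, some $y\in\mathcal E$ lies outside $\mathcal C'$. Choose a vector $a$ with $a^\top\Sigma a=1$ and $\langle a,x\rangle<\langle a,y\rangle$ for all $x\in\mathcal C'$. Since $\Sigma^{-1}\preceq H$, we have $\langle a,y-z\rangle\le1/4$. Apply (F3) to $\langle a,X-z\rangle$ with $X\sim\pi$. This gives $1-\pi(\mathcal C')\ge1/e-1/4>1/10$, which proves the claim.

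Thus each of the three stopping conditions implies $Z\ge\rho^2/2$. If $\mu\ge1$, we also have $Z\ge\omega(\mu)/2\ge0.07(1+\mu)$, because $\omega(\mu)/(1+\mu)$ is increasing. Hence a regular epoch has
$$Z\ge\frac{\rho^2}4(1+\mu)\ge\frac{\rho^2}{4\sigma}(\sigma+\Delta_E).$$

Let $u$ be the centroid of $\mathcal U$. For every body $\mathcal C$ with $\mathcal U\subseteq\mathcal C\subseteq\mathcal X$, Jensen's inequality gives
$$B_{\mathcal C}(u)\le-\log\operatorname{vol}\mathcal U\le N-\log\operatorname{vol}\mathcal X,$$
while the choice $\vartheta=0$ gives $B_{\mathcal C}\ge-\log\operatorname{vol}\mathcal X$. Over a stage, $\Phi$ therefore increases by at most $\eta\sum\langle\ell_t,u\rangle+\frac32N$. Moreover, $4\sum|\xi_t|^2\le4\rho^2NT/\beta^2\le N/2$. Sum (8) over the stage and divide by $\eta=N/(24\beta)$ to obtain the lemma.

*Proof for the plain rule.* Take $u=x_*$. The usual gradient descent inequality and the parallelogram law give
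$$\sum_{t\in E}\langle\ell_t,x_t-u\rangle-\frac{|E|}{2\beta}\le\frac\beta2\big(|z-u|^2-|\tilde x-u|^2\big)=\beta\big(|z-u|^2-|\bar z-u|^2-|\bar z-z|^2\big).$$
Every audit contains $u$, so $|\bar z-u|^2\ge|z'-u|^2+|z'-\bar z|^2$. With $P=|\bar z-z|+|z'-\bar z|$, the right side is at most
$$\beta\big(|z-u|^2-|z'-u|^2-P^2/2\big).$$
We always have $P\ge\Delta_E$, and either stopping condition gives $P\ge\sigma/2$. So a regular epoch has $P^2/2\ge\sigma(\sigma+\Delta_E)/12$. Summing over the stage gives the bound $\frac32\beta-\frac{\beta\sigma}{12}\sum(\sigma+\Delta_E)$, which is stronger than required. ∎

**Lemma 4** (Regret and epoch count). *We have $R_K(T)\le49\beta_0$. There are at most $S$ stages and $O(S/\sigma^2)$ epochs, and $\sum_E(\sigma+\Delta_E)=O(S/\sigma)$.*

*Proof.* Suppose there are $s$ non-empty stages. Each stage before the last ends with $Q\ge10^4/\sigma$, so its sum in Lemma 3 is at most $-48\beta$. Therefore
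$$R_K(T)\le1+\sum_{t=1}^T\langle\ell_t,x_t-u\rangle\le1+48\beta_0\Big(2^{s-1}-\sum_{i=0}^{s-2}2^i\Big)\le49\beta_0 .$$
The sum over any stage is at least $-T$. If $s\ge2$, then $48\cdot2^{s-2}\beta_0\le T$. Hence $s\le S$ in all cases. The remaining claims hold because $Q\le10^4/\sigma+2$ in each stage. ∎

#### 7.1.2. Proof of the bound on the constraint residual

**Lemma 5** (A ladder for one epoch). *For each seasonal epoch $E$ there is a ladder $(y_n^E)_{n\in\mathbb Z}\subset\mathcal E$ whose tracking error $e_E=\sum_{t\in E}|x_t-\bar y_t^E|$ satisfies*
$$e_E\le\sigma\Big(2r_J|E|+\frac{2(h-1)(J+1)}{r_J}+\frac{24KJ(J+1)}\rho\Big).$$
*The first two terms are omitted when $h=1$.*

*Proof.* Sums over $t$ run over $E$. Let $\delta_t^j$ be the actual change of the level-$j$ account in round $t$, so that $|\delta_t-\delta_t^j|=w_t^j$. By (6),
$$\sum_jr_j\sum_tw_t^j\le2(J+1).\tag{9}$$

*Step 1: one value per slot.* Let $u_n=\sum_t\delta_t\mathbf 1\{n\ge n(t)\}$. If $t'$ is the last round of $E$ in the slot of $t$, then $u_{n(t)}-v_t$ is the sum of the moves in rounds $t+1,\dots,t'$. Its norm is at most the change in the single level-$J$ account plus the level-$J$ write-offs in these rounds. Hence
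$$\sum_t|v_t-u_{n(t)}|\le2r_J|E|+(h-1)\sum_tw_t^J.\tag{10}$$
Both sides vanish if $h=1$.

*Step 2: definition of the ladder.* Put
$$k_j=\min\{2^j,k\},\qquad c_j(t)=k\lfloor n(t)/k\rfloor+2^j\lfloor s(t)/2^j\rfloor .$$
Note that $c_j(t)$ is non-decreasing in $t$. Let $\phi_j^t(n)$ be the distribution function of the uniform law on the integers in $[c_j(t),c_j(t)+k_j)$. In particular, $\phi^t_0(n)=\mathbf 1\{n\ge n(t)\}$. Define
$$\chi_j^t(n)=\frac k{k_j}\,\mathbf 1\{n\ge c_j(t)\text{ and }(n-c_j(t))\bmod k<k_j\}.$$
A progression $i,i+k,i+2k,\dots$ meets $\{n-k+1,\dots,n\}$ exactly once if $i\le n$, and never otherwise. So the average of $\chi_j^t$ over this set is $\phi_j^t(n)$. Set $y_n^E=z+H^{-1/2}\nu_n$, where
$$\nu_n=\sum_t\delta_t\chi_J^t(n)+\sum_{j<J}\sum_t\delta_t^j\big(\chi_j^t(n)-\chi_{j+1}^t(n)\big).\tag{11}$$

*Step 3: the ladder lies in $\mathcal E$.* Since $\chi_J^t(n)=\mathbf 1\{n\ge c_J(t)\}$, the first sum in (11) is zero or one of the $v_t$. Its norm is at most $5\rho$.

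Fix $j<J$ and $i\in\{j,j+1\}$. All rounds attached to one level-$j$ account share the residue $c=c_i(t)\bmod k$. Among them, the condition $n\ge c_i(t)$ selects an initial segment. Their contribution to $\sum_t\delta_t^j\chi_i^t(n)$ is therefore either zero or $k/k_i$ times a value taken by that account. Its norm is at most $kr_j/2^j$.

The contribution is zero unless $[c,c+k_i)$ contains an integer congruent to $n$ modulo $k$. As $c$ varies, these intervals are disjoint subsets of $[0,2k)$, so at most two residues qualify. This leaves at most two accounts for $i=j$, and four for $i=j+1$.

Level $j$ thus contributes at most $6kr_j/2^j=\rho/J$ to $|\nu_n|$. Altogether $|\nu_n|\le6\rho=1/4$.

*Step 4: the tracking error.* Let $\bar\nu_n$ be the average of $\nu_{n-k+1},\dots,\nu_n$. It is given by (11) with $\phi$ in place of $\chi$. Since $\phi^t_0=\phi^t_J+\sum_{j<J}(\phi^t_j-\phi^t_{j+1})$,
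$$u_n-\bar\nu_n=\sum_{j<J}\sum_t(\delta_t-\delta_t^j)\big(\phi_j^t(n)-\phi_{j+1}^t(n)\big).$$
The laws defining $\phi_j^t$ and $\phi_{j+1}^t$ are both supported in $[c_{j+1}(t),c_{j+1}(t)+2^{j+1})$. Hence $\sum_n|\phi_j^t(n)-\phi_{j+1}^t(n)|\le2^{j+1}$, and
$$\sum_t|u_{n(t)}-\bar\nu_{n(t)}|\le h\sum_{j<J}2^{j+1}\sum_tw_t^j=\frac{12KJ}\rho\sum_{j<J}r_j\sum_tw_t^j .$$
Add (10), apply (9), and use $\|H^{-1/2}\|\le\sigma$. ∎

For a plain epoch take $y_n^E=z$ for all $n$, so that $e_E\le\sigma|E|$. Put $\epsilon=1/T$ for the seasonal rule and $\epsilon=\sigma$ for the plain rule. Under either rule, an epoch $E$ with anchor $z_E$ has these properties:

- **(P1)** All $x_t$ with $t\in E$, and all $y_n^E$, lie within $\sigma$ of $z_E$.
- **(P2)** An audit arriving in a round of $E$ other than its last is within $\epsilon$ of every $y_n^E$. Otherwise it would have ended the epoch.
- **(P3)** An audit arriving in the last round of $E$ is within $\epsilon$ of $z_E$ or of $z'$. It is therefore within $\epsilon+\Delta_E$ of $z_E$.

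**Lemma 6** (Joining the ladders). *We have $Ctr^*(T)\le\sum_Ee_E+\epsilon T+O(\bar KS/\sigma)$.*

*Proof.* Let $\zeta_E=2\sigma+\Delta_E$, increased by $1$ if $E$ ends a stage. The anchor moves by at most $\zeta_E-2\sigma$ after $E$, and $\sum_E\zeta_E=O(S/\sigma)$ by Lemma 4. Write $\zeta[a,b]$ for the sum of $\zeta_E$ over the epochs whose last round lies in $[a,b]$.

For $n\le n(T)$, define $y_n=y_n^E$, where $E$ contains round $\max\{nh+1,1\}$. We bound the two sums in Lemma 1.

Let $t\in E$. If no epoch ends in $[t-K+1,t-1]$, then $\bar y_t=\bar y_t^E$. Otherwise, (P1) and the triangle inequality along the anchors give $|x_t-\bar y_t|\le\zeta[t-K+1,t-1]$. Therefore
$$\sum_t|x_t-\bar y_t|\le\sum_Ee_E+K\sum_E\zeta_E .$$

Now consider a window whose audit arrives by round $T$. We have
$$\operatorname{dist}(y_n,\mathcal A_n)\le\epsilon+\zeta[nh+1,nh+\bar K].$$
If no epoch ends in this range, that is (P2). Otherwise, follow the anchors to the epoch in which the audit arrives, and use (P1) together with (P2) or (P3).

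Each round lies in at most $2\bar K/h$ of these ranges. At most $\bar K/h$ audits are due after round $T$, and each has distance at most $1$. Thus
$$h\sum_n\operatorname{dist}(y_n,\mathcal A_n)\le\epsilon T+\bar K+2\bar K\sum_E\zeta_E .$$
Lemma 1 completes the proof. ∎

For the plain rule, Lemma 6 gives $Ctr^*(T)\le2\sigma T+O(\bar KS/\sigma)$. This is (3) when $\sigma<1$. When $\sigma=1$, (3) follows from $Ctr^*(T)\le T$.

For the seasonal rule, sum Lemma 5 over the $O(S/\sigma^2)$ epochs and substitute $r_J$:
$$\sum_Ee_E=O\Big(S(J+1)\sqrt{(h-1)T}+SK(J+1)^2/\sigma\Big).$$
Since $1/\sigma=\sqrt{d\log T}$, Lemma 6 gives (4). This proves Proposition 1. ∎

### 7.2. Proof of Theorem 1

Both $S$ and $J+1$ are $O(\log T)$. If $\bar Kd\log T\le T$, the minimum in the theorem equals $\bar K\sqrt d$, and (4) applies. Otherwise
$$\sqrt{\bar KT}\le\min\{\bar K\sqrt d,\sqrt{\bar KT}\}\sqrt{\log T},$$
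and (3) applies. ∎

### 7.3. Proof of Theorem 2

Functions not specified below are zero, and random choices in different blocks are independent.

**(a)** Let $q=\lceil\bar K/2\rceil$ and $p=\min\{\lfloor d/2\rfloor,\lfloor T/(3\bar K)\rfloor\}$. Let $\mathcal X$ be a product of $p$ equilateral triangles of side $p^{-1/2}$. For a vertex $a$ of one triangle, let $\lambda_a(x)$ be the distance from the corresponding component of $x$ to the side opposite $a$. These functions are affine, non-negative and $1$-Lipschitz. The three functions of a triangle sum to its height $\kappa=\sqrt{3/(4p)}$.

Give each triangle a block of $2q+K\le3\bar K$ rounds and a uniformly random ordering $(a,b,c)$ of its vertices. Set
$$(g_t^1,g_t^2)=\begin{cases}(0,-\lambda_b)&\text{in the first $q$ rounds of the block},\\(\lambda_a,\lambda_b)&\text{in the next $q$ rounds}.\end{cases}$$
All constraints vanish at the point formed by the vertices $c$, so (A3) holds.

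An audit available before the agent plays round $2q$ of the block concerns a window ending by round $2q-1-\tau\le K$ of the block. If that window meets the block, it consists of an initial segment of the block and of rounds with zero constraints. The sum of $g^2_t$ over it is non-positive everywhere. So the audit depends on the ordering only through $a$, and not at all if the window ends within the first $q$ rounds.

In each of the first $q$ rounds, therefore, $\mathbb E[(g_t^1+g_t^2)(x_t)]=-\kappa/3$. In each of the next $q$ rounds, $b$ and $c$ are exchangeable given $a$ and $x_t$, so
$$\mathbb E[(g^1_t+g_t^2)(x_t)]=\mathbb E\big[\lambda_a(x_t)+\tfrac12(\kappa-\lambda_a(x_t))\big]\ge\kappa/2 .$$
The larger of two residuals is at least their average. Hence $\mathbb E[Ctr(T)]\ge pq\kappa/12=\Omega(\bar K\sqrt p)$.

**(b)** Let $q=\lfloor K/3\rfloor$, $p=\min\{d,\lfloor T/K\rfloor\}$ and $\mathcal X=[0,p^{-1/2}]^p$. Give each coordinate a block of three parts, each of $q$ rounds. In that block, $f_t$ and $g_t$ are multiples of the coordinate, with coefficients drawn as follows.

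| Probability | Coefficients of $f_t$ by part | Coefficients of $g_t$ by part |
|---|---|---|
| $1/2$ | $(1/4,\ 0,\ 0)$ | $(0,0,0)$ |
| $1/4$ | $(1/4,\ -1/2,\ 0)$ | $(0,0,0)$ |
| $1/4$ | $(1/4,\ -1/2,\ 1)$ | $(-1,1,-1)$ |

A window that meets a middle part contains one of the adjacent outer parts entirely. So every audit equals $\mathcal X$.

Given the past losses, the coefficient of $f_t+g_t$ has mean zero. In the first part, nothing is known about the row and the mean is $1/4-1/4$. In the second part, the coefficient is $0$ in the first row and $\mp1/2$ in the other two, which are still indistinguishable. In the third part it is always $0$. Therefore
$$\mathbb E[R_K(T)+Ctr(T)]=-\mathbb E\min_{x\in\mathcal X}\sum_tf_t(x)=p\cdot\frac14\cdot\frac q{4\sqrt p}=\Omega(K\sqrt p),$$
since only the second row has a negative total loss coefficient.

**(c)** Let $\mathcal X=[-1/2,1/2]$, $q=\lfloor h/2\rfloor$ and $p=\lfloor T/h\rfloor$. Draw a uniform sign $\varepsilon_n$ for each of the $p$ complete slots. In the first $q$ rounds of slot $n$, set $f_t=0$ and $g_t(x)=\varepsilon_nx$. In the next $q$ rounds, set $f_t(x)=\varepsilon_nx$ and $g_t(x)=-\varepsilon_nx$.

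Windows are unions of slots, so every audit equals $\mathcal X$. The function $f_t+g_t$ is non-zero only in the first $q$ rounds of a slot, when $x_t$ is independent of $\varepsilon_n$. By Khintchine's inequality,
$$\mathbb E[R_K(T)+Ctr(T)]=\frac q2\,\mathbb E\Big|\sum_n\varepsilon_n\Big|\ge\frac q2\sqrt{\frac p2}=\Omega(\sqrt{hT}).\qquad∎$$
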